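# Tight Convexification of Learning from Constraints for Log-Concave Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning from constraints, the labels of the data are unknown and only restricted to a feasible set. The tightest convexification of this problem is intractable in general. We show that tightness and polynomial complexity are compatible when the classes are log-concave, even if they overlap. The main step is a sum-of-squares version of Prékopa's theorem. Every strict polynomial inequality for the moments of log-concave measures on $\mathbb R^r$ can be certified for all $r$-dimensional marginals of any log-concave measure on $\mathbb R^d$ at once, in a degree independent of $d$. From this, we construct a semidefinite relaxation of polynomial size. It contains every feasible labeling whose classes are large samples of log-concave distributions. Up to any fixed error, it lies in the convex hull of the feasible fractional labelings whose classes have nearly log-concave marginals. Such a labeling can be found efficiently, with no assumption on separation, covariances or the location of outliers.

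## 1 Introduction

We consider a labeling problem. Its data are a set $S$ of $n$ elements, features $x:S\to\mathbb R^d$, a number $k$ of classes, and a polytope $P\subseteq[0,1]^{S\times k}$ given by linear inequalities. For $y\in P$, the entry $y_{si}$ is the weight with which $s$ belongs to class $i$. The polytope expresses what is known about the labels:

- If rows sum to one and only the class sizes are constrained, the problem is *unsupervised*.
- If some rows are fixed, it is *semi-supervised*.
- If sums over subsets of $S$ are fixed, it is *learning from label proportions*.
- If rows may sum to zero, elements can be rejected as *outliers*.

Shcherbatyi and Andres (2016) choose among feasible labelings by the regularized risk of a linear classifier. They describe the tightest convex extension of this objective, which is NP-hard to evaluate, and weaker extensions that are tractable. They leave open how tightness and complexity can be reconciled.

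The risk serves as a proxy for the belief that each class is one coherent group. We impose this belief directly, in a standard nonparametric form: each class is a sample of an unknown *log-concave* distribution. Examples are Gaussians with arbitrary covariances and uniform distributions on convex bodies.

By Prékopa's theorem, every affine image of a log-concave distribution is log-concave. Thus, for fixed $r$, we seek a $y\in P$ such that

$$
\text{for every class } i \text{ and every affine } h:\mathbb R^d\to\mathbb R^r,\quad \sum_{s\in S}y_{si}\,\delta_{h(x_s)}\ \text{ is nearly log-concave.}\tag{1}
$$

Condition (1) is non-convex in $y$. Even for fixed $y$, a direct check involves a number of maps $h$ that is exponential in $d$.

### 1.1 Contribution

In Section 3, we characterize the moment inequalities that can be certified, for all marginals of all log-concave measures, by sums of squares of bounded degree. Up to an arbitrarily small slack, they are exactly the true inequalities (Theorem 2).

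In Section 4, we convexify (1). The relaxation has polynomial size and is tight up to any fixed error (Theorem 6). Consequently, overlapping classes can be estimated, in an unknown projection, to within twice the error that is unavoidable when the projection is known and data and time are unlimited (Corollary 9).

We call an algorithm *efficient* if it performs polynomially many arithmetic operations and solves polynomially many semidefinite programs of polynomial size. Bit precision is not tracked. The exponents depend on fixed parameters such as $k$, $r$ and the error. We obtain them by compactness and give no explicit bounds. All proofs are in the appendix.

## 2 Related Work

### 2.1 Certificates for Moment Inequalities

Putinar (1993) provides a certificate for every polynomial that is positive on a ball, in a degree that depends on the dimension. Dimension-free certificates of *upper bounds* on moments are known under a Poincaré inequality (Kothari et al., 2018), for subgaussian measures (Diakonikolas et al., 2025) and for log-concave measures (Storozhenko, 2026). They have small, explicit degrees and lose constant factors.

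Anti-concentration was certified for rotation-invariant measures by Karmalkar et al. (2019) and Raghavendra and Yau (2020). Bakshi et al. (2024) certify it in quasi-polynomial time for certain product measures and for $\ell_p$ balls. Theorem 2 treats all moment inequalities at once, for all log-concave measures.

Our proof starts from the $L^2$ approach to the inequalities of Prékopa (1973) and Brascamp and Lieb (1976); see Helffer and Sjöstrand (1994) and Cordero-Erausquin (2005). The new step is to solve the underlying elliptic equation by polynomials of bounded degree in the unknown projection. We also use Gaussian localization (Eldan, 2013), a correlation bound as in Klartag and Ordentlich (2025), and the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture.

### 2.2 Learning with Constrained Labels

Semidefinite relaxations for learning with unknown labels were proposed by Xu et al. (2005) and Joulin and Bach (2012), among others. Karnin et al. (2012) prove that maximizing the margin without labels is hard in the worst case.

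Log-concave mixtures are commonly fitted by expectation maximization (Chang and Walther, 2007; Cule et al., 2010). Their identifiability is studied by Boedihardjo and Xie (2026). Kannan et al. (2008) cluster them when the means are far apart relative to the largest standard deviation. Affine-invariant separation conditions are treated, for narrower families, by Brubaker and Vempala (2008), Bakshi and Kothari (2020), Cao and Vempala (2023) and Bakshi et al. (2024). Gaussian mixtures can be learned without separation by means of their parametric form (Moitra and Valiant, 2010). We assume neither separation nor a parametric form.

Treating certificates as variables of a relaxation is due to Hopkins and Li (2018) and Kothari et al. (2018). Rounding by conditioning is due to Barak et al. (2011). Lemma 8 is a form of list-decodable covariance estimation (Ivkov and Kothari, 2022), and its proof uses a spreading objective in the manner of Karmalkar et al. (2019).

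## 3 Tight Certificates

Let $\mathcal L_r$ be the set of log-concave probability measures $\nu$ on $\mathbb R^r$ with $\int|z|^2d\nu\le1$. Measures supported on affine subspaces are included. Let $m(\nu)=(\int z^\alpha d\nu)_{\alpha\in\mathbb N_0^r}$ be the moment sequence. We write $h\mu$ for the image of $\mu$ under $h$. For affine $h$, every moment of $h\mu$ is a polynomial in the coefficients of $h$.

**Definition 1.** A polynomial $Q$ in finitely many moments is *valid* if $Q(m(\nu))>0$ for all $\nu\in\mathcal L_r$. A *certificate of degree $D$* for $Q$ and a probability measure $\mu$ on $\mathbb R^d$ is an identity

$$
Q(m(h\mu))=\sigma_0(h)+\sigma_1(h)\Big(1-\int|h|^2d\mu\Big)\tag{2}
$$

in the coefficients of an affine map $h:\mathbb R^d\to\mathbb R^r$, where $\sigma_0,\sigma_1$ are sums of squares of degree at most $D$.

**Theorem 2.** *For every $r$ and every valid $Q$, there is a $D$ such that, for every $d$ and every log-concave probability measure $\mu$ on $\mathbb R^d$ with a density, a certificate of degree $D$ for $Q$ and $\mu$ exists.*

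We add three remarks.

- Conversely, if (2) holds for all such $\mu$, then $Q\ge0$ on $\mathcal L_r$.
- The theorem covers every comparison of moments with its optimal constant, every polynomial form of anti-concentration, and joint inequalities for several directions, each up to an arbitrarily small additive slack.
- The KLS theorem enters only through a bound on the Poincaré constant of $\mu$ in isotropic position. Without it, all our results hold for every family of log-concave measures for which that constant is bounded.

Certificates pass from measures to samples.

**Definition 3.** A set $T\subseteq S$ is *$L$-accurate* if there is a log-concave $\mu$ with a density such that the following holds. In affine coordinates in which $\mu$ is isotropic, all moments of order at most $L$ of $\mu$ and of $\mu_T=|T|^{-1}\sum_{s\in T}\delta_{x_s}$ differ by at most $(d+1)^{-L}$.

By Chebyshev's inequality, a sample of at least $C_L(d+1)^{3L}/p$ independent points from $\mu$ is $L$-accurate with probability at least $1-p$.

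**Corollary 4.** *For every valid $Q$, there are $D(Q)$ and $L(Q)$ such that $Q$ and $\mu_T$ have a certificate of degree $D(Q)$ whenever $T$ is $L(Q)$-accurate. There are also absolute constants $K_1,L_1$ such that, for $L_1$-accurate $T$ and scalar affine $h$, the form $K_1(\int h^2d\mu_T)^2-\int h^4d\mu_T$ is a sum of squares.*

## 4 Efficient Convex Relaxations

For finite measures on $\mathbb R^r$, let $\Delta(\nu,\nu')$ be the supremum of $|\nu(A)-\nu'(A)|$ over all intersections $A$ of at most $r$ closed half-spaces.

**Definition 5.** A vector $y\in[0,1]^S$ with sum $N>0$ is *$(r,\varepsilon)$-log-concave* if, for every affine $h:\mathbb R^d\to\mathbb R^r$, the measure $N^{-1}\sum_sy_s\delta_{h(x_s)}$ is within $\Delta$-distance $\varepsilon$ of a log-concave probability measure. For a fixed minimum class weight $w>0$:

- $Y_L$ is the set of integral $y\in P$ whose classes are $L$-accurate and have at least $wn$ elements.
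- $Z_{r,\varepsilon}$ is the set of $y\in P$ whose columns are $(r,\varepsilon)$-log-concave and have sum at least $wn$.

**Theorem 6.** *For all $k,r\in\mathbb N$ and $w,\varepsilon\in(0,1)$, there are an $L$ and an efficient algorithm that, given any $x$ and $P$, constructs a convex set $\mathcal R$ with*

$$
\operatorname{conv}Y_L\ \subseteq\ \mathcal R\ \subseteq\ (1-\varepsilon)\operatorname{conv}Z_{r,\varepsilon}+\varepsilon P.\tag{3}
$$

*The set $\mathcal R$ is the convex hull of polynomially many projected spectrahedra of polynomial size. If $\mathcal R\neq\emptyset$, the algorithm also returns a point of $Z_{r,\varepsilon}$.*

The scope of this theorem is as follows.

- Classes may overlap and may have entirely different scales. Elements outside the classes are arbitrary and may form the majority.
- For $k=1$ and $P=\{\mathbf 1\}$, the algorithm is a test. It accepts large samples of every log-concave distribution. It rejects every data set with an $r$-dimensional marginal that is more than $\varepsilon$ from log-concave.
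- A bound on any linear cost, such as the risk of a given classifier, can be included in $P$. We do not claim to minimize risk jointly over classifiers and labels.
- If rows sum to at most one, labels can be drawn independently from the rows. For $n\gg d\log d$, the resulting classes are $(r,2\varepsilon)$-log-concave with high probability, by Hoeffding's inequality and Sauer's lemma. The linear constraints then hold up to sampling error.

### 4.1 Construction

Consider a system of polynomial equations and inequalities. A *pseudo-expectation of degree $D$* for it is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ such that, whenever the degrees permit:

- $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}q^2\ge0$ for all $q$;
- $\tilde{\mathbb E}[q^2g]\ge0$ for every constraint $g\ge0$;
- $\tilde{\mathbb E}[qg]=0$ for every constraint $g=0$.

For fixed $D$, these conditions form a semidefinite program of polynomial size.

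We describe the system for one class of size $N$, with variables $y\in\mathbb R^S$. Put

$$
m_\alpha(y,h)=\frac1N\sum_sy_sh(x_s)^\alpha,\qquad m_2(y,h)=\frac1N\sum_sy_s|h(x_s)|^2,\qquad m_4(y,h)=\frac1N\sum_sy_s|h(x_s)|^4 .
$$

Enumerate the valid polynomials with rational coefficients as $Q_1,Q_2,\dots$. Let $\kappa\geq 1$, and let $M$ be a positive definite quadratic form on scalar affine functions. The system of *order $J$* is

$$
\begin{aligned}
&y_s^2=y_s,\qquad \textstyle\sum_sy_s=N,&&\text{(S1)}\\
&Q_i(m(y,h))=\sigma_{i0}(h)+\sigma_{i1}(h)\,(1-m_2(y,h))\quad(i\le J),&&\text{(S2)}\\
&K_1m_2(y,h)^2-m_4(y,h)=\sigma(h),&&\text{(S3)}\\
&M(h)-m_2(y,h)=\sigma'(h),\qquad m_2(y,h)-M(h)/\kappa=\sigma''(h).&&\text{(S4)}
\end{aligned}
$$

In (S3) and (S4), $h$ is scalar. Each $\sigma$ stands for $|\Xi[h]|^2$, where $\Xi$ is a matrix of new variables and $[h]$ lists the monomials in $h$ up to the required degree. For (S2), this degree is determined by $D(Q_i)$. The identities are imposed coefficientwise, so $h$ is not a variable of the system. A *solution of order $J$* is a pseudo-expectation of degree $2J$ for this system.

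Solutions with nearly uncorrelated labels satisfy (1).

**Lemma 7.** *For all $r,w,\kappa,\varepsilon$, there is a $J$ such that the following holds for all $x$, all $M$ and all $N\ge wn$. If $\tilde{\mathbb E}$ is a solution of order $J$ and $\tilde{\mathbb E}[yy^\top]-\tilde{\mathbb E}y\,\tilde{\mathbb E}y^\top$ has Frobenius norm at most $n/J$, then $\tilde{\mathbb E}y$ is $(r,\varepsilon)$-log-concave.*

A suitable $M$ can be taken from a list of polynomial length.

**Lemma 8.** *For every $w$, there are $\kappa$, $L$ and an efficient algorithm that computes from $x$ a list of positive definite forms with the following property. For every $L$-accurate $T\subseteq S$ with $|T|\ge wn$, some $M$ in the list satisfies $M(h)/\kappa\le\int h^2d\mu_T\le M(h)$ for all scalar affine $h$.*

### 4.2 Overlapping Classes

Let $\nu=(\nu_1,\dots,\nu_k)$ be log-concave measures on $\mathbb R^r$ with densities and with masses $w_i>0$ that sum to one. Put $\operatorname{dist}(\nu,\nu')=\min_\pi\max_i\Delta(\nu_i,\nu'_{\pi(i)})$, where $\pi$ ranges over permutations. The *ambiguity* $\operatorname{amb}(\nu)$ is the supremum of $\operatorname{dist}(\nu,\nu')$ over all tuples $\nu'$ of log-concave measures with the same masses and the same sum.

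**Corollary 9.** *For every such $\nu$ and every $\varepsilon>0$, there are a constant $C$ and an efficient algorithm with the following property. Let $\mu_1,\dots,\mu_k$ be log-concave probability measures with densities on $\mathbb R^d$. Suppose that $w_i\,h\mu_i=\nu_i$ for all $i$, for some unknown affine $h$. Given $n\ge(d+1)^C$ independent points from $\sum_iw_i\mu_i$, the algorithm returns, with probability at least $0.99$, a fractional labeling $y$ such that*

$$
\operatorname{dist}(\nu,\hat\nu)\le\operatorname{amb}(\nu)+\varepsilon,\qquad\text{where }\ \hat\nu_i=\frac1n\sum_sy_{si}\delta_{h(x_s)} .
$$

This is optimal up to a factor of two. For any $\nu'$ as above and any log-concave $\xi$ on $\mathbb R^{d-r}$, the classes $\nu_i\otimes\xi$ and $\nu_i'\otimes\xi$ have the same mixture. Hence no estimator, even one that knows $h$, has error below $\operatorname{amb}(\nu)/2$ for all decompositions of this mixture.

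If the supports of the $\nu_i$ are pairwise disjoint, the ambiguity is zero, because log-concave measures have connected supports.

The ambiguity can also vanish under almost complete overlap. Let $\nu_1,\nu_2$ have density $\frac12$ on $[0,1]$ and on $[a,1+a]$, for any $0<a<1$. Their sum has four jumps. In any decomposition into two log-concave measures, these must be the endpoints of the two supports. The supports $[0,1+a]$ and $[a,1]$ would give the first measure a mass above $\frac12$, which the constraint on class sizes excludes. So the supports are the original ones. A log-concave density that equals $\frac12$ on an interval is at most $\frac12$ everywhere, and the masses then force equality.

## 5 Conclusion

Log-concavity of all marginals of fixed dimension can be certified in a degree independent of the ambient dimension. For log-concave classes, this yields a relaxation of learning from constraints that is both polynomial in size and tight up to any fixed error. Explicit bounds on the degree, and relaxations small enough for practice, remain to be found.

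## Appendix A Proofs

### A.1 Preliminaries

We use the following known results.

**(F1)** Log-concavity is preserved by affine images, convolutions and weak limits. A log-concave measure has a density on its affine hull. The measures in $\mathcal L_r$ have uniformly exponential tails (Prékopa, 1973; Borell, 1974). Hence $\mathcal L_r$ is compact and moments are continuous on it. A measure with exponential tails is determined by its moments, and polynomials are dense in its $L^2$ space.

**(F2)** There is an absolute constant $K$ with $\operatorname{Var}_\mu f\le K\int|\nabla f|^2d\mu$ for every isotropic log-concave $\mu$ (Bizeul et al., 2026, Theorem 1.1; see also Balasubramanian and Kasiviswanathan, 2026).

**(F3)** If $\mu=e^{-V}dx$ is centered and $\nabla^2V\ge I$, there is a field of symmetric matrices $0\le\tau(x)\le I$ with $\int\langle x,f\rangle d\mu=\int\langle\tau,\nabla f\rangle d\mu$ for all vector fields $f\in W^{1,2}(\mu)$ (Fathi, 2019, Corollary 2.4).

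**(F4)** A linear functional on $\mathbb R[z_1,\dots,z_r]$ that is nonnegative on squares and is at most $(Cj)^j$ on every $z_i^{2j}$, $j\geq1$, is integration against a unique measure (Nussbaum, 1965).

**(F5)** Weak convergence to a measure with a density is uniform over convex Borel sets (Ranga Rao, 1962).

*Inequalities.* We often argue along a sequence of instances, each with a pseudo-expectation, whose degrees $D$ tend to infinity. The index of the sequence is suppressed. Constants and the degrees of the polynomials under discussion do not depend on it.

We write $f\preceq g$ if $\tilde{\mathbb E}[q^2(g-f)]\ge0$ for all $q$ of degree at most $D/2-O(1)$. This relation is preserved by sums, integrals and multiplication by sums of squares. The Cauchy–Schwarz inequality holds for $\preceq$ by Lagrange's identity.

If $B$ is a positive semidefinite quadratic form on a vector space and $F$ is a polynomial with coefficients in that space, then $B(F)$ is a sum of squares. Thus every inequality between quadratic forms, such as (F2), holds for $\preceq$.

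*Limits.* Call $f$ *bounded* if $f^2\preceq c^2$ for a constant $c$. Then $\tilde{\mathbb E}f^{2j}\le c^{2j}$ for each $j$, eventually. Let $f$ be a countable family of bounded polynomials. By a diagonal argument, (F4) and Kolmogorov's extension theorem, there are a subsequence and a family of bounded random variables, again called $f$, with

$$\tilde{\mathbb E}g(f)\to\mathbf Eg(f)\quad\text{for all polynomials }g.$$

We call this family a *limit*. If $g(f)\succeq-o(1)$, then $\mathbf E[q(f)^2g(f)]\ge0$ for all $q$, and so $g(f)\ge0$ almost surely.

Norms of matrices and tensors are Frobenius norms.

### A.2 Strongly Log-Concave Measures

**Lemma 10.** *Let the variables include $\Theta\in\mathbb R^{r\times d}$, with $|\Theta|^2\preceq1$. Let $\mu=e^{-V}dx$ be centered, with $V$ smooth and $I\le\nabla^2V\le\Lambda I$ for a constant $\Lambda$. Then the polynomials $\int(\Theta x)^\alpha d\mu$ are bounded, and each of their limits is almost surely the moment sequence of a log-concave measure.*

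*Proof.* Put $z=\Theta x$. We prove a Brascamp–Lieb inequality for Gaussian reweightings of the limit. This requires solving an elliptic equation whose coefficients depend on $\Theta$. We do so by continuation from an equation in which $\Theta$ does not occur.

**Step 1: The limit measure.** By (F3) for $f=|z|^{2j-2}\Theta^\top z$,

$$
\int|z|^{2j}d\mu\preceq(2j-1)\int|z|^{2j-2}d\mu\preceq(2j-1)!!\,.\tag{4}
$$

Since $(\int z^\alpha d\mu)^2\preceq\int|z|^{2|\alpha|}d\mu$, the moments are bounded. Fix a limit. By (F4), it consists almost surely of the moments of a random probability measure $\nu$ with $\int|z|^2d\nu\le1$ and $\int e^{|z|^2/4}d\nu\le\sqrt2$.

**Step 2: Spaces.** Fix a free ultrafilter on the subsequence. Consider sequences $F$ of polynomials in $\Theta$, of bounded degree, whose coefficients are functions of $x$. Put

$$\|F\|^2=\lim\tilde{\mathbb E}\int|F|^2d\mu,$$

with the limit taken along the ultrafilter. We keep the sequences of finite norm, identify those at distance zero, and complete. This gives three spaces:

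- the Hilbert space $\mathcal K$, for constant coefficients;
- the Hilbert space $\mathcal H$, for coefficients in $L^2(\mu)$;
- the Banach space $\mathcal X$, for coefficients in $W^{2,2}(\mu)$, with norm $\|F\|+\|\nabla F\|+\|\nabla^2F\|$.

Tensor-valued versions of $\mathcal H$ are defined likewise. The natural map $\mathcal X\to\mathcal H$ is left implicit. It need not be injective, and we never use injectivity.

The estimates below are proved in each sufficiently late instance and then pass to the limit. Integrations by parts are justified by the density of $C_c^\infty$ in the Sobolev spaces.

**Step 3: Estimates.** Fix $a\in\mathbb R^r$ and $t_1>0$. Constants $C$ may depend on $a,t_1,\Lambda$. For $0\le t\le t_1$, put

$$
\zeta=z-a,\qquad\nabla_tF=\nabla F+\tfrac t2\,\Theta^\top\zeta\otimes F,\qquad H_t=\nabla_t^*\nabla_t,
$$

where the adjoint is taken in $L^2(\mu)$.

Apply (F3) to $f=|F|^2\Theta^\top\zeta$ and express $\nabla F$ through $\nabla_tF$. This gives

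$$
\int\langle z,\zeta\rangle|F|^2d\mu=\int\Big(\operatorname{tr}(\Theta\tau\Theta^\top)|F|^2+2\langle\tau\Theta^\top\zeta\otimes F,\nabla_tF\rangle-t\,|\tau^{1/2}\Theta^\top\zeta|^2|F|^2\Big)d\mu .
$$

The subtracted term is a sum of squares. Hence

$$\|\zeta\otimes F\|^2\le\|F\|^2+\big(|a|\,\|F\|+2\|\nabla_tF\|\big)\|\zeta\otimes F\|,$$

and therefore, also for tensor-valued $F$,

$$
\|\zeta\otimes F\|\le C\big(\|F\|+\|\nabla_tF\|\big).\tag{5}
$$

It follows that $\|\nabla_{t'}F\|\le C(\|F\|+\|\nabla_tF\|)$ for all $t,t'\in[0,t_1]$. Up to the order of factors,

$$\nabla_t(\Theta^\top\zeta\otimes F)=\Theta^\top\Theta\otimes F+\Theta^\top\zeta\otimes\nabla_tF.$$

Applying (5) to $\nabla_tF$ thus bounds $\|\nabla_t\nabla_{t'}F\|$, and then $\|\nabla_{t'}^2F\|$, by $C(\|F\|+\|\nabla_tF\|+\|\nabla_t^2F\|)$. Consequently, uniformly in $t$,

$$
\|F\|_{\mathcal X}\ \asymp\ \|F\|+\|\nabla_tF\|+\|\nabla_t^2F\|.\tag{6}
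$$

The components of $\nabla_t$ commute with each other. Their commutators with the components of $\nabla_t^*$ form the matrix $\nabla^2V+t\Theta^\top\Theta$. This yields Bochner's formula, as a polynomial identity in $\Theta$:

$$
\int(H_tF)^2d\mu=\int\Big(|\nabla_t^2F|^2+\langle\nabla^2V\,\nabla_tF,\nabla_tF\rangle+t|\Theta\nabla_tF|^2\Big)d\mu .
$$

Hence

$$
\|\nabla_t^2F\|^2+\|\nabla_tF\|^2+t\|\Theta\nabla_tF\|^2\ \le\ \|H_tF\|^2\ \le\ C\|F\|_{\mathcal X}^2.\tag{7}
$$

Thus $H_t:\mathcal X\to\mathcal H$ is bounded. It is a quadratic polynomial in $t$, so it is norm continuous in $t$.

**Step 4: Ground states.** Let $c\in\mathcal K$ be given by a sequence of polynomials. By (4) and (F4), the functional $p\mapsto\lim\tilde{\mathbb E}[c^2\int p(z)d\mu]$ is integration against a measure $\nu_c$ of mass $\|c\|^2$, with

$$\int|z|^2d\nu_c\le\|c\|^2,\qquad\int e^{|z|^2/4}d\nu_c\le\sqrt2\,\|c\|^2.$$

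Let $\mathcal G$ be the closure of the polynomials on $\mathbb R^r$ in the norm

$$
|p|_{\mathcal G}=\sup_ze^{-|z|^2/10}\big(|p|+|\nabla p|+|\nabla^2p|\big).
$$

Then $\|c\,p(z)\|_{\mathcal X}\le C\|c\|\,|p|_{\mathcal G}$. So the product $cp\in\mathcal X$ extends continuously to all $c\in\mathcal K$ and $p\in\mathcal G$.

The space $\mathcal G$ contains the trigonometric functions, because their Taylor series converge in this norm. By Fourier inversion, it contains all Schwartz functions. In particular, it contains

$$\omega_t(z)=e^{-t|z-a|^2/4},$$

which depends continuously on $t\in[0,t_1]$. For polynomials, $\nabla_t(cp)=c\,\Theta^\top(\nabla p+\frac t2\zeta p)$. Passing to the limit, we obtain for $e\in\mathbb R^r$

$$
\nabla_t(c\,\omega_t)=0,\qquad\nabla_t\big(c\,\langle e,z\rangle\,\omega_t\big)=c\,\omega_t\,\Theta^\top e.\tag{8}
$$

Define $\Omega_t:\mathcal K\to\mathcal H$ by $\Omega_tc=c\,\omega_t$. By Jensen's inequality for $\nu_c$,

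$$\|\Omega_tc\|^2\ge\lambda\|c\|^2,\qquad\lambda=e^{-t_1(1+|a|)^2/2}.$$

Since $\langle H_tF,F'\rangle=\langle\nabla_tF,\nabla_tF'\rangle$ for $F,F'\in\mathcal X$, the ranges of $H_t$ and $\Omega_t$ are orthogonal by (8).

**Step 5: Solvability.** We show that $A_t=H_t+\Omega_t\Omega_t^*:\mathcal X\to\mathcal H$ is surjective for all $t\le t_1$.

For $t=0$, we have $A_0F=\nabla^*\nabla F+\int Fd\mu$, which acts on each coefficient separately. In each instance, this operator has an inverse $L^2(\mu)\to W^{2,2}(\mu)$ bounded by an absolute constant. This follows from the spectral gap implied by $\nabla^2V\ge I$ and from Bochner's formula. The bound is an inequality between quadratic forms, so it passes to $\mathcal H\to\mathcal X$. Thus $A_0$ is surjective.

For any $t$, the form

$$B(F,F')=\langle A_tF,F'\rangle=\langle\nabla_tF,\nabla_tF'\rangle+\langle\Omega_t^*F,\Omega_t^*F'\rangle$$

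is symmetric and positive semidefinite. By (7) and orthogonality,

$$
B(F,F)\le\|H_tF\|^2+\lambda^{-1}\|\Omega_t\Omega_t^*F\|^2\le\lambda^{-1}\|A_tF\|^2 .
$$

Suppose that $A_t$ is surjective. Given $F\in\mathcal X$, choose $F'$ with $A_tF'=F$ in $\mathcal H$. By Cauchy–Schwarz for $B$,

$$\|F\|^2=B(F',F)\le\lambda^{-1}\|F\|\,\|A_tF\|.$$

Together with (6) and (7), this gives $\|F\|_{\mathcal X}\le C\|A_tF\|$. Thus, whenever $A_t$ is surjective, it is invertible, and the norm of its inverse is bounded independently of $t$.

The map $t\mapsto A_t$ is uniformly norm continuous. A Neumann series therefore extends invertibility by steps of fixed length, from $0$ to $t_1$.

**Step 6: The variance bound.** Let $t=t_1$ and $\omega=\omega_t$. The closure in $\mathcal K$ of the polynomials in the moments $\int z^\alpha d\mu$ is the $L^2$ space of the law of $\nu$. For $c$ in this space, $c'\in\mathcal K$ and $p,p'\in\mathcal G$,

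$$
\langle cp,c'p'\rangle_{\mathcal H}=\Big\langle c\int pp'\,d\nu,\ c'\Big\rangle_{\mathcal K}.\tag{9}
$$

This holds by definition for polynomials, and in general by continuity.

Fix a unit vector $e$. Put $I(a)=\int\omega^2d\nu\ge\lambda$. Let $u$ and $v$ be the mean and variance of $\langle e,z\rangle$ under $\omega^2\nu/I(a)$. These are bounded random variables. For $c$ in the above $L^2$ space, let

$$F'=c\langle e,z\rangle\omega-(cu)\,\omega.$$

By (9), $F'$ is orthogonal to the range of $\Omega_t$, and $\|F'\|^2=\mathbf E[c^2I(a)v]$. By Step 5 and the orthogonality of ranges, $F'=H_tF$ for some $F\in\mathcal X$. By (8) and (7),

$$
\|F'\|^2=\langle\nabla_tF,\nabla_tF'\rangle=\langle\Theta\nabla_tF,\ c\,\omega\,e\rangle\le t^{-1/2}\|F'\|\,\|c\,\omega\| .
$$

Thus $\mathbf E[c^2I(a)v]\le\mathbf E[c^2I(a)]/t$ for all $c$, and so $v\le1/t$ almost surely.

Almost surely, this holds for a countable dense set of triples $(t,a,e)$, and then for all triples by continuity. The second derivative of $\log I(a)$ in direction $e$ is $t^2v-t\le0$. Up to a constant factor, $I(a)$ is the density at $a$ of the convolution of $\nu$ with a centered Gaussian of variance $1/t$ per coordinate. These convolutions are therefore log-concave. Letting $t\to\infty$ shows that $\nu$ is log-concave. ∎

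### A.3 Proof of Theorem 2

The statement is affine invariant, so let $\mu$ be isotropic. For $h(x)=\Theta x+b$, the constraint in (2) is $|\Theta|^2+|b|^2\le1$.

**Duality.** For even $D$, let $\mathcal C_D$ be the cone of right-hand sides of (2) in which both terms have degree at most $D$. By telescoping, $1-p^2\in\mathcal C_D$ for every monomial $p$ of degree at most $D/2$. Moreover,

$$2(1\pm pp')=(p\pm p')^2+(1-p^2)+(1-p'^2).$$

Hence

$$
1\pm p\in\mathcal C_D\quad\text{for every monomial $p$ of degree at most $D$.}\tag{10}
$$

So $1$ is an interior point of $\mathcal C_D$. If $Q(m(h\mu))\notin\mathcal C_D$, a separating functional can be normalized to a pseudo-expectation with $\tilde{\mathbb E}Q(m(h\mu))\le0$. Suppose that the theorem fails. Then there is a sequence of such instances with $D\to\infty$.

**Moments.** Put $z=\Theta x$ and $c_\alpha=\int z^\alpha d\mu$. Following Kothari et al. (2018), apply (F2) to $z^{\otimes j}$ and then use Cauchy–Schwarz:

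$$
\int|z|^{2j}d\mu\preceq\Big|\int z\otimes z^{\otimes(j-1)}d\mu\Big|^2+Kj^2\int|z|^{2j-2}d\mu\preceq(1+Kj^2)\int|z|^{2j-2}d\mu.\tag{11}
$$

So the $c_\alpha$ are bounded. Take a limit of $(b,c)$.

It suffices to show that $c$ is almost surely the moment sequence of a log-concave measure. Indeed, the translate $\nu$ of this measure by $b$ then lies in $\mathcal L_r$. This gives $\tilde{\mathbb E}Q\to\mathbf EQ(m(\nu))>0$, a contradiction.

**Localization.** Fix $0<\delta\le1$. Let $X\sim\mu$ and standard Gaussian vectors $G,G'$ be independent. Put

$$
X'=X+\delta G,\qquad W=X'+G'/\delta .
$$

The law of $X'$ has Poincaré constant at most $K+1$. Its potential is smooth, with Hessian between $0$ and $\delta^{-2}I$. Conditioning on $W$ adds $\delta^2I$ to this Hessian. After centering and scaling by $\delta$, every conditional law of $X'$ given $W$ satisfies the hypotheses of Lemma 10 with $\Lambda=1+\delta^{-4}$.

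Conditioning has little effect on expectations:

$$
\operatorname{Var}\big(\mathbb E[f(X')\mid W]\big)\le(K+1)\,\delta^2\operatorname{Var}f(X').\tag{12}
$$

To see this, let $g(W)=\mathbb E[f(X')\mid W]-\mathbb Ef(X')$ and $\psi(x)=\mathbb Eg(x+G'/\delta)$. Then $\nabla\psi(x)=\delta\,\mathbb E[G'g(x+G'/\delta)]$. The inequalities of Bessel and Poincaré give $\operatorname{Var}\psi(X')\le(K+1)\delta^2\mathbb Eg^2$. Since $\mathbb Eg^2=\operatorname{Cov}(f(X'),\psi(X'))$, (12) follows by Cauchy–Schwarz.

**Comparison.** Call a random polynomial $f$ in $\Theta$ *tame* if, for every $j$, the quantity $\tilde{\mathbb E}\,\mathbb Ef^{2j}$ is eventually bounded, uniformly in $\delta$. By (11), the entries of $\Theta X$ and $\Theta G$ are tame. Sums and products of tame polynomials are tame by Cauchy–Schwarz. Their conditional expectations are tame as well, since repeated squaring of Jensen's inequality gives $\mathbb E[f\mid W]^{2^j}\preceq\mathbb E[f^{2^j}\mid W]$.

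Let $u_\beta=\mathbb E[(\Theta X')^\beta\mid W]$. The difference $(\Theta X')^\beta-(\Theta X)^\beta$ is $\delta$ times a tame polynomial. Together with (12), which is an inequality between quadratic forms, this yields

$$\tilde{\mathbb E}\,\mathbb E(u_\beta-c_\beta)^2=O(\delta^2).$$

The conditional central moments of $\Theta X'$ are fixed polynomials $R_\alpha(u)$. As $\mu$ is centered, $R_\alpha(c)=c_\alpha$. Thus $(R_\alpha(u)-c_\alpha)^2$ is a finite sum of terms $(u_\beta-c_\beta)f_\beta$ with $f_\beta$ tame. For fixed $j$, Cauchy–Schwarz gives

$$
\mathbb E\sum_{|\alpha|\le j}\tilde{\mathbb E}\big(R_\alpha(u)-c_\alpha\big)^2\le C_j\,\delta .
$$

In each instance, fix a value of $W$ at which the sum is at most $C_j\delta$. Apply Lemma 10 to the corresponding conditional laws and take a joint limit with $c$. It follows that the expected squared distance from $(c_\alpha)_{|\alpha|\le j}$ to the set of truncated moment sequences of log-concave measures is at most $C_j\delta$.

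The law of $c$ does not depend on $\delta$. Hence this distance is almost surely zero, for every $j$. By the compactness in (F1), $c$ is almost surely the moment sequence of a log-concave measure. ∎

### A.4 Proof of Corollary 4

Let $\mu$ be isotropic. By affine invariance, we may also transform $T$ so that $\mu_T$ is exactly isotropic. The moments of $\mu$ and $\mu_T$ of any fixed order then differ by $O((d+1)^{2-L})$, and both measures give the same constraint in (2).

By compactness, $Q-\eta$ is valid for some $\eta>0$. The polynomial $Q(m(h\mu_T))-Q(m(h\mu))$ has $(d+1)^{O(1)}$ coefficients, each of size $O((d+1)^{2-L})$. For large $L$, their absolute values sum to at most $\eta$. Theorem 2 for $Q-\eta$, together with (10), gives the first claim.

For scalar $h$, let $|h|^2=|\Theta|^2+b^2$. By (F2) applied to $h^2$, the form $(1+4K)|h|^4-\int h^4d\mu$ is a sum of squares. So is $|h|^4\pm p$ for every quartic monomial $p$. For large $L$, the coefficients of $\int h^4d(\mu_T-\mu)$ have absolute sum at most one. Take $K_1=2+4K$. ∎

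### A.5 Proof of Lemma 7

**Lemma 11.** *Consider solutions of (S1) and (S2) whose orders tend to infinity, and fixed affine maps $h$ with $m_2(y,h)\preceq1$. Then the $m_\alpha(y,h)$ are bounded, and each of their limits is almost surely $m(\nu)$ for some $\nu\in\mathcal L_r$.*

*Proof.* For fixed $h$, each $\sigma(h)$ is a sum of squares of linear forms in $\Xi$. So (S2) gives $Q_i(m(y,h))\succeq0$ for every $i$, eventually. The polynomial $C-m_\alpha^2$ is valid for large $C$, which proves boundedness.

Every limit satisfies all inequalities $Q_i\ge0$ almost surely. A sequence outside the compact set $m(\mathcal L_r)$ is separated from it by a rational ball in finitely many coordinates. Such a sequence violates one of these inequalities. ∎

Suppose that Lemma 7 fails for every $J$. Let $\bar y=\tilde{\mathbb E}y$. Choose $h$ such that $\bar\nu=N^{-1}\sum_s\bar y_s\delta_{h(x_s)}$ is more than $\varepsilon$ from every log-concave measure.

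Along a subsequence, $h$ has constant rank $r'\ge1$, and we identify its image with $\mathbb R^{r'}\subseteq\mathbb R^r$. By (S4), the form $m_2(\bar y,\cdot)\ge M/\kappa$ is positive definite. Since $\Delta$ is affine invariant, we may assume that $\bar\nu$ is centered with covariance $I/(\kappa r)$ on $\mathbb R^{r'}$. Then

$$m_2(y,h)\preceq\sum_jM(h_j)\le\kappa\,m_2(\bar y,h)\le1.$$

Lemma 11 gives a random $\nu\in\mathcal L_r$.

We show that $\nu$ is deterministic. Fix $\rho>0$ and write $m_\alpha(y,h)=f+g$, where $f$ collects the terms with $|h(x_s)|\le\rho$. By the assumption on the covariance,

$$
\tilde{\mathbb E}f^2-(\tilde{\mathbb E}f)^2\le\frac nJ\cdot\frac{n\rho^{2|\alpha|}}{N^2}\le\frac{\rho^{2|\alpha|}}{w^2J}\to0 .
$$

By Cauchy–Schwarz,

$$g^2\preceq\rho^{-2}m_2(y,h)\,m_{2\alpha}(y,h)\preceq C_\alpha\rho^{-2}.$$

So the variance of $m_\alpha(\nu)$ is at most $C_\alpha\rho^{-2}$ for every $\rho$, and is zero.

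Hence the moments of $\bar\nu$ converge to those of one log-concave measure $\nu$, and $\bar\nu\to\nu$ weakly. The covariance of $\nu$ on $\mathbb R^{r'}$ is nonsingular, so $\nu$ has a density there. By (F5), $\Delta(\bar\nu,\nu)\to0$, a contradiction. ∎

### A.6 Proof of Lemma 8

We try every value of $N=|T|$. Write $y(A)=\sum_{s\in A}y_s$ and put

$$
\beta=\frac1{8K_1},\qquad \ell=\Big\lceil\frac2{\beta w}\Big\rceil,\qquad\gamma=\frac{\beta w^2}{12\,\ell}.
$$

For $U\subseteq S$, let $\mathcal S(U)$ consist of (S1)–(S3) with $r=1$, together with the constraint $y(S\setminus U)\le\beta N$. We will shrink $U$ around $T$ until $U$ is at most a constant factor wider than $T$ in every direction.

**Claim A.** *If $\rho>0$ and at most $\beta N$ points of $U$ have $|h(x_s)|>\rho$, then solutions of $\mathcal S(U)$ satisfy $m_2(y,h)\preceq2\rho^2$.*

Let $A=\{s\in S:|h(x_s)|>\rho\}$. Then $y(A)\preceq2\beta N$. Write $m_2=f+g$, where $g$ collects the terms in $A$. We have $f^2\preceq\rho^4$. By Cauchy–Schwarz and (S3), $g^2\preceq2\beta m_4\preceq m_2^2/4$. So $m_2^2\preceq2\rho^4+m_2^2/2$, that is, $m_2^2\preceq4\rho^4$. The claim follows from

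$$4\rho^2(2\rho^2-m_2)=(4\rho^4-m_2^2)+(2\rho^2-m_2)^2.$$

**Claim B.** *There are $\rho_0$ and $J$, depending only on $w$, with the following property. In the situation of Claim A, let $\rho\ge\rho_0$, let $\int h^2d\mu_T\le1$, and let $|h|\ge\rho$ on a set $B\subseteq S$. Then every solution of order $J$ satisfies $\tilde{\mathbb E}[y(T)y(B)]\le\gamma^2N^2$.*

Otherwise, take counterexamples with $\rho,J\to\infty$. By Claim A, Lemma 11 applies to $h/(\sqrt2\rho)$. Take a joint limit $(\nu,a,b)$ of its moments, of $y(T)/N$ and of $y(B)/N$. Then $a,b\geq0$ and $\mathbf E[ab]\ge\gamma^2$.

All but $N/\rho$ points of $T$ have $|h|\le\sqrt\rho$, and their rescaled values tend to zero. Hence, almost surely,

$$
\int p^2d\nu\ge a\,p(0)^2\ \text{ for all polynomials }p,\qquad\int z^2d\nu\ge b/2 .
$$

Polynomials are dense in $L^2(\nu+\delta_0)$, so $\nu(\{0\})\ge a$. If $a>0$, log-concavity forces $\nu=\delta_0$ and thus $b=0$. This contradicts $\mathbf E[ab]>0$ and proves the claim.

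**The algorithm.** Take $J$ large enough for both claims. We build a tree of depth $\ell$ with root $S$. At a node $U$, we compute a solution of order $J$ of $\mathcal S(U)$, if one exists, that maximizes

$$\sum_{s,s'\in S}\min(\Gamma_{ss'},\gamma),\qquad\Gamma_{ss'}=\tilde{\mathbb E}[y_sy_{s'}],$$

to within $\gamma^2n^2$. We add $M=(4/\gamma)\,m_2(\tilde{\mathbb E}y,\cdot)$ to the list if it is positive definite. The children of $U$ are the sets

$$U_s=\{s'\in U:\Gamma_{ss'}\ge\gamma/2\},\qquad s\in S.$$

**Analysis.** Let $U$ be a node with $|T\setminus U|\le\beta N$. For large $L$, Corollary 4 shows that the indicator of $T$ extends to a feasible point of $\mathcal S(U)$. Mixing this point into the computed solution with weight $\gamma$ raises the objective by at least $\sum_{s,s'\in T}(\gamma-\Gamma_{ss'})_+-\gamma^2n^2$. By near-optimality,

$$
\text{at most $4\gamma n^2$ pairs in $T\times T$ have }\Gamma_{ss'}<\gamma/2.\tag{13}
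$$

For $h$ with $\int h^2d\mu_T\le1$, let $B$ consist of the $\lceil\beta N\rceil$ points of $U$ with the largest $|h|$. Let $\rho(h)$ be the smallest value of $|h|$ on $B$. At most $\beta N$ points of $U$ exceed $\rho(h)$.

*Case 1: $\rho(h)\ge\rho_0$ for some such $h$.* By Claim B, at most $2\gamma n^2$ pairs in $T\times B$ have $\Gamma_{ss'}\ge\gamma/2$. Some $s\in T$ is therefore the first entry of at most $6\gamma n^2/N\le\beta N/(2\ell)$ pairs of this kind or of the kind in (13). For this $s$,

$$
|T\setminus U_s|\le|T\setminus U|+\frac{\beta N}{2\ell},\qquad|U_s|\le|U|-\frac{\beta N}2 .
$$

Follow such children from the root. Since $n\le N/w$, after at most $\ell$ steps we reach a node with $|T\setminus U|\le\beta N/2$ at which Case 1 fails.

*Case 2: $\rho(h)<\rho_0$ for all such $h$.* By Claim A and homogeneity,

$$m_2(\tilde{\mathbb E}y,h)\le2\rho_0^2\int h^2d\mu_T\quad\text{for all }h.$$

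By (13) and $\tilde{\mathbb E}y_{s'}\ge\Gamma_{ss'}$, all but $\beta N$ points $s'\in T$ have $\tilde{\mathbb E}y_{s'}\ge\gamma/2$. By Cauchy–Schwarz and Corollary 4, the exceptional points contribute a fraction at most $\sqrt{\beta K_1}<\frac12$ of $\int h^2d\mu_T$. Hence

$$m_2(\tilde{\mathbb E}y,h)\ge\frac\gamma4\int h^2d\mu_T.$$

The form $M$ of this node is thus positive definite and satisfies the lemma with $\kappa=8\rho_0^2/\gamma$. ∎

### A.7 Proof of Theorem 6

Take $\kappa$ from Lemma 8 and $J\ge2$ from Lemma 7. Put $J'=\lceil k^2J^2/\varepsilon\rceil$.

For every choice of sizes $N_1,\dots,N_k\ge wn$ and forms $M_1,\dots,M_k$ from the list, combine $k$ copies of (S1)–(S4), one per column, with the inequalities of $P$. Let $\mathcal R$ be the convex hull of the means $\tilde{\mathbb E}y$ of all solutions of order $J+J'$ of all these systems. For large $L$, Corollary 4 and Lemma 8 show that every $y\in Y_L$ extends to a feasible point of one system. This proves the first inclusion in (3).

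For the second inclusion, take any solution. Conditioning on $y_u=1$ or $y_u=0$, for $u\in S\times\{1,\dots,k\}$, means reweighting by $y_u^2$ or $(1-y_u)^2$. It lowers the order by one. The original mean is the average of the two conditional means, with weights $\tilde{\mathbb E}y_u$ and $1-\tilde{\mathbb E}y_u$.

Suppose that the covariance matrix of all $kn$ labels has Frobenius norm greater than $n/J$. Then some $u$ satisfies $\sum_{u'}\operatorname{Cov}(y_u,y_{u'})^2>n/(kJ^2)$. Conditioning on $y_u$ lowers $\sum_{u'}\operatorname{Var}y_{u'}$ on average by

$$
\sum_{u'}\frac{\operatorname{Cov}(y_u,y_{u'})^2}{\operatorname{Var}y_u}>\frac{4n}{kJ^2}.
$$

Repeat until the norm is at most $n/J$ or $J'$ steps have been made. The sum of variances starts at no more than $kn/4$, so the expected number of steps is at most $k^2J^2/16$. With probability at least $1-\varepsilon$, the process therefore ends with norm at most $n/J$.

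In that event, the conditional mean lies in $Z_{r,\varepsilon}$ by Lemma 7. In every event, it lies in $P$. This proves the second inclusion. The tree of conditionings has constant size, so a point of $Z_{r,\varepsilon}$ is found by inspecting its leaves. ∎

### A.8 Proof of Corollary 9

For $j\in\mathbb N$, apply Theorem 6 with error $1/j$ and $w=\min_iw_i/2$. Let $P$ require that rows sum to one and that column sums are within $n/j$ of $w_in$. We may take $L\ge j$.

For large $j$ and a suitable $C=C(j)$, the following event has probability at least $0.99$: the true labeling lies in $Y_L$, and class $i$ is $L$-accurate with respect to $\mu_i$.

Suppose that, for all large $j$, the claimed bound fails on some instance in this event. The moments of $\sum_i\hat\nu_i$ converge to those of $\sum_i\nu_i$, so these measures converge weakly. Along a subsequence, each $\hat\nu_i$ then converges weakly to a measure $\nu_i'$ of mass $w_i$, and $\sum_i\nu_i'=\sum_i\nu_i$.

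Each $\hat\nu_i$ is within $1/j$ of a log-concave measure on all orthants. Hence $\nu_i'$ is log-concave by (F1). It has a density, so $\Delta(\hat\nu_i,\nu_i')\to0$ by (F5). Therefore

$$\operatorname{dist}(\nu,\hat\nu)\to\operatorname{dist}(\nu,\nu')\le\operatorname{amb}(\nu),$$

a contradiction. ∎

## References

- A. Bakshi and P. Kothari. Outlier-robust clustering of non-spherical mixtures. arXiv:2005.02970, 2020.
- A. Bakshi, P. Kothari, G. Rajendran, M. Tulsiani and A. Vijayaraghavan. Efficient certificates of anti-concentration beyond Gaussians. arXiv:2405.15084, 2024.
- K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728, 2026.
- B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.
- P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.
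- M. Boedihardjo and Y. Xie. Mixture and separation of log-concave measures. arXiv:2607.17368, 2026.
- C. Borell. Convex measures on locally convex spaces. *Ark. Mat.* 12, 1974.
- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
- S. Brubaker and S. Vempala. Isotropic PCA and affine-invariant clustering. *FOCS*, 2008.
- X. Cao and S. Vempala. Contrastive moments: Unsupervised halfspace learning in polynomial time. arXiv:2311.01435, 2023.
- G. Chang and G. Walther. Clustering with mixtures of log-concave distributions. *Comput. Statist. Data Anal.* 51, 2007.
- D. Cordero-Erausquin. On Berndtsson's generalization of Prékopa's theorem. *Math. Z.* 249, 2005.
- M. Cule, R. Samworth and M. Stewart. Maximum likelihood estimation of a multi-dimensional log-concave density. *J. R. Stat. Soc. B* 72, 2010.
- I. Diakonikolas, S. Hopkins, A. Pensia and S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. *STOC*, 2025.
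- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.
- M. Fathi. Stein kernels and moment maps. *Ann. Probab.* 47, 2019.
- B. Helffer and J. Sjöstrand. On the correlation for Kac-like models in the convex case. *J. Stat. Phys.* 74, 1994.
- S. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. *STOC*, 2018.
- M. Ivkov and P. Kothari. List-decodable covariance estimation. *STOC*, 2022.
- A. Joulin and F. Bach. A convex relaxation for weakly supervised classifiers. *ICML*, 2012.
- R. Kannan, H. Salmasian and S. Vempala. The spectral method for general mixture models. *SIAM J. Comput.* 38, 2008.
- S. Karmalkar, A. Klivans and P. Kothari. List-decodable linear regression. *NeurIPS*, 2019.
- Z. Karnin, E. Liberty, S. Lovett, R. Schwartz and O. Weinstein. Unsupervised SVMs: On the complexity of the furthest hyperplane problem. *COLT*, 2012.
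- B. Klartag and O. Ordentlich. The strong data processing inequality under the heat flow. *IEEE Trans. Inform. Theory*, 2025.
- P. Kothari, J. Steinhardt and D. Steurer. Robust moment estimation and improved clustering via sum of squares. *STOC*, 2018.
- A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.
- A. Nussbaum. Quasi-analytic vectors. *Ark. Mat.* 6, 1965.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
- M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.* 42, 1993.
- P. Raghavendra and M. Yau. List decodable learning via sum of squares. *SODA*, 2020.
- R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* 33, 1962.
- I. Shcherbatyi and B. Andres. Convexification of learning from constraints. arXiv:1602.06746, 2016.
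- A. Storozhenko. On the SoS certifiability of log-concave distributions. arXiv:2609.30105, 2026.
- L. Xu, J. Neufeld, B. Larson and D. Schuurmans. Maximum margin clustering. *NIPS* 17, 2005.
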